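# On the regret of the joint mode in multi-label classification: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** A multi-label prediction that is optimal for one loss function can be poor for another. Dembczyński, Waegeman, Cheng and Hüllermeier (2012) determined the size of this effect for the Hamming loss and the subset 0/1 loss. A Hamming-optimal prediction has worst-case subset 0/1 regret $1/2$, and for $m>3$ labels, a prediction optimal for the subset 0/1 loss has worst-case Hamming regret $(m-2)/(m+2)$. Their proof of the second bound solves a family of linear programs. We replace it by a short elementary argument, which bounds the ratio of the two Hamming risks before turning to their difference. The argument also shows that the joint mode is within a sharp factor $m/2$ of the optimal Hamming risk, and it identifies exactly when the regret bound is attained.

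**Keywords** Multi-label classification · Loss functions · Regret

## 1 Introduction

A conventional classifier outputs one class, whereas in *multi-label classification* (MLC) the output is a vector of $m$ binary labels. Such a vector can be scored by its fraction of wrong labels, the *Hamming loss*, or by whether it contains any mistake, the *subset 0/1 loss*. The first loss is minimized in expectation by the vector of marginal modes, and the second by the joint mode.

The main theoretical result of Dembczyński et al. (2012, Sect. 5, Propositions 4 and 5) gives the worst-case price of exchanging these two predictions. It is $1/2$ in terms of the subset 0/1 loss and, for $m>3$, it is $(m-2)/(m+2)$ in terms of the Hamming loss. The result was announced in Dembczyński et al. (2010). Nearly all of its difficulty lies in the upper bound for the Hamming loss, whose published proof has three stages:

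- The problem is relaxed to a family of linear programs in $2^m$ variables, one for each distance between the two predictions.
- Two families of candidate solutions are proposed, and the Karush-Kuhn-Tucker conditions are used to decide which is optimal for a given distance.
- The optimal values are compared across distances, which leads to seven polynomial inequalities in $m$.

This paper shows that all three stages can be avoided. After fixing notation in Sect. 2, we prove in Sect. 3.1 that the Hamming risk of the joint mode is at most $m/2$ times that of any other prediction. The regret bound follows in two lines. Section 3.2 states the complete result, including strictness and tightness, and Sect. 4 concludes. The remaining verifications are in the Appendix. No result from the literature is used in the proofs.

Several later papers study related questions. Waegeman et al. (2014) carry out a worst-case analysis for the F-measure. Wu and Zhu (2020) revisit the two losses considered here through generalization bounds. De Waele et al. (2026) bound the regret of the mode under general similarity measures in terms of the modal probability and the range of similarities, and they also give worst-case bounds depending only on $m$. The only proof of the sharp Hamming bound that we have seen is the original one, and it is our point of comparison. The examples establishing tightness are those of Dembczyński et al. (2012), up to parametrization and a small perturbation, and our treatment of the easy bound $1/2$ is essentially theirs. To our knowledge, the factor $m/2$ and its use in bounding the regret are new.

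## 2 Multi-label losses and their risk minimizers

Let $\mathcal{Y}=\{0,1\}^m$. We fix an instance $\mathbf{x}$ and write $\mathbf{P}(\mathbf{y})$ for the conditional probability, given $\mathbf{x}$, that the random label vector $\mathbf{Y}=(Y_1,\ldots,Y_m)$ equals $\mathbf{y}$. The distribution $\mathbf{P}$ on $\mathcal{Y}$ is arbitrary.

Let $d(\mathbf{y},\mathbf{h})$ be the number of positions in which $\mathbf{y}$ and $\mathbf{h}$ differ. Vectors at distance one are called *neighbors*, and $\bar{\mathbf{h}}$ is obtained by flipping every label of $\mathbf{h}$. The Hamming risk and the subset 0/1 risk of a prediction $\mathbf{h}\in\mathcal{Y}$ are

$$
R_H(\mathbf{h})=\frac1m\,\mathbb{E}\,d(\mathbf{Y},\mathbf{h})=\frac1m\sum_{i=1}^m\mathbf{P}(Y_i\neq h_i),
\qquad
R_s(\mathbf{h})=1-\mathbf{P}(\mathbf{h}).
$$

Thus $\mathbf{a}$ minimizes $R_s$ exactly when it is a *joint mode*, meaning that $\mathbf{P}(\mathbf{y})\le\mathbf{P}(\mathbf{a})$ for all $\mathbf{y}$. Likewise, $\mathbf{b}$ minimizes $R_H$ exactly when $\mathbf{P}(Y_i=b_i)\ge 1/2$ for all $i$. Since each label is predicted wrongly by exactly one of $\mathbf{h}$ and $\bar{\mathbf{h}}$, we also have

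$$
R_H(\mathbf{h})+R_H(\bar{\mathbf{h}})=1. \tag{1}
$$

The *regret* of a prediction is its risk minus the smallest possible risk.

## 3 Theoretical comparison of the two risk minimizers

### 3.1 The ratio of the Hamming risks

The following proposition contains the whole difficulty of the problem.

**Proposition 1** *Let $m>3$ and let $\mathbf{a}$ be a joint mode. Then every $\mathbf{b}\in\mathcal{Y}$ satisfies*

$$
2R_H(\mathbf{a})\le m\,R_H(\mathbf{b}).
$$

*Proof* Put $t=d(\mathbf{a},\mathbf{b})$, $k=m-t$, and

$$
e(\mathbf{y})=2\,d(\mathbf{y},\mathbf{a})-m\,d(\mathbf{y},\mathbf{b}).
$$

We must show that $\mathbb{E}\,e(\mathbf{Y})\le0$. Let $S=\sum_{\mathbf{y}}\max\{e(\mathbf{y}),0\}$. Since $e(\mathbf{a})=-mt\le 0$ and no vector is more probable than $\mathbf{a}$,

$$
\mathbb{E}\,e(\mathbf{Y})\le\mathbf{P}(\mathbf{a})\,(S-mt). \tag{2}
$$

It therefore suffices to show that $S\le mt$.

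If $d(\mathbf{y},\mathbf{b})\ge2$, then $e(\mathbf{y})\le 2m-2m=0$, so only $\mathbf{b}$ and its neighbors can contribute to $S$. At $\mathbf{b}$ the value of $e$ is $2t$. It is $t-k+2$ at the $k$ neighbors at distance $t+1$ from $\mathbf{a}$, and it is the smaller number $t-k-2$ at the $t$ neighbors at distance $t-1$ from $\mathbf{a}$. Hence $S$ is one of the partial sums

$$
\begin{aligned}
2t&=mt-(m-2)\,t,\\
2t+k(t-k+2)&=mt-(t^2+k^2-2m),\\
2t+k(t-k+2)+t(t-k-2)&=mt-(m-2)\,k.
\end{aligned}
$$

None of them exceeds $mt$, because $m\ge4$ and $t^2+k^2\ge m^2/2\ge2m$. □

The regret bound is an immediate consequence.

**Corollary 1** *Let $m>3$, let $\mathbf{a}$ minimize $R_s$, and let $\mathbf{b}$ minimize $R_H$. Then*

$$
R_H(\mathbf{a})-R_H(\mathbf{b})\le\frac{m-2}{m+2}.
$$

*Proof* We have

$$
R_H(\mathbf{a})-R_H(\mathbf{b})\;\le\;\frac{m-2}{m+2}\,\big(R_H(\mathbf{a})+R_H(\mathbf{b})\big)\;\le\;\frac{m-2}{m+2}. \tag{3}
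$$

The first inequality is Proposition 1 rearranged. The second follows from $R_H(\mathbf{b})\le R_H(\bar{\mathbf{a}})$ and (1). □

Let us explain why the ratio is easier to handle than the difference. The function $d(\mathbf{y},\mathbf{a})-d(\mathbf{y},\mathbf{b})$ ignores the $m-t$ positions in which $\mathbf{a}$ and $\mathbf{b}$ agree. Label vectors therefore enter in groups of size $2^{m-t}$, which produces the exponential terms in the original proof. Inequality (2) rests on the same constraints $\mathbf{P}(\mathbf{y})\le\mathbf{P}(\mathbf{a})$ as that proof, but the weights in $e$ leave at most $m+1$ vectors with a positive contribution.

For comparison, the elementary relations $R_H\le R_s\le mR_H$ (Dembczyński et al. 2012, Proposition 3) give $R_H(\mathbf{a})\le mR_H(\mathbf{b})$. Proposition 1 halves this factor, which is exactly what the sharp regret bound requires.

### 3.2 Worst-case regret

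We now state Propositions 4 and 5 of Dembczyński et al. (2012) in full, with the role of ties made explicit. Their proofs are completed in the Appendix. In both statements, $\mathbf{a}$ is any minimizer of $R_s$ and $\mathbf{b}$ is any minimizer of $R_H$. The case $m=1$ is omitted because the two losses are then identical.

**Proposition 2** *Let $m\ge2$. Then*

$$
R_s(\mathbf{b})-R_s(\mathbf{a})<\frac12,
$$

*except when $\mathbf{P}(\mathbf{a})=1/2$ and $\mathbf{P}(\mathbf{b})=0$, in which case equality holds. The exception cannot occur if $R_H$ has a unique minimizer. The supremum of the regret is $1/2$, whether taken over all distributions or over those for which both minimizers are unique.*

For the other direction, let $\mathbf{U}_{\mathbf{a}}$ be the uniform distribution on the following $m+2$ vectors: $\mathbf{a}$, $\bar{\mathbf{a}}$, and the $m$ neighbors of $\bar{\mathbf{a}}$.

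**Proposition 3** *Let $m>3$. Then*

$$
R_H(\mathbf{a})-R_H(\mathbf{b})<\frac{m-2}{m+2},
$$

*except when $\mathbf{P}=\mathbf{U}_{\mathbf{a}}$, in which case equality holds. The exception cannot occur if $R_s$ has a unique minimizer. The supremum of the regret is $(m-2)/(m+2)$, whether taken over all distributions or over those for which both minimizers are unique.*

The original propositions are written with strict inequalities and list no exceptions. Both exceptions do occur if ties may be broken arbitrarily, so the statements above give strictness in every case in which it is true. In each exceptional case the two risks have a common minimizer, namely $\mathbf{a}$ in Proposition 2 and $\bar{\mathbf{a}}$ in Proposition 3. If a common minimizer is chosen whenever one exists, both strict inequalities hold for all distributions.

The restriction $m>3$, which entered through the inequality $m^2/2\ge2m$, cannot be relaxed to $m\ge3$.

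*Example 1* Let $m=3$ and let $\mathbf{P}$ be uniform on $\{000,110,111\}$. The joint mode $\mathbf{a}=000$ has Hamming risk $5/9$, while $\mathbf{b}=110$ has Hamming risk $3/9$. The regret $2/9$ exceeds $(m-2)/(m+2)=1/5$. It still does so after a little mass is moved to $000$ to make the mode unique.

## 4 Conclusions

The sharp bound on the Hamming regret of the joint mode follows from two facts:

- The Hamming risk of the joint mode is at most $m/2$ times the optimal Hamming risk.
- These two risks add up to at most one.

The first is proved by inspecting one vector and its neighbors, and the second by flipping all labels. The factor $m/2$ is attained by $\mathbf{U}_{\mathbf{a}}$, for which the two risks are $m/(m+2)$ and $2/(m+2)$. Since both facts are linear in the risks, they remain valid after averaging over instances. The first also improves on the worst-case regret bound whenever the optimal Hamming risk is below $2/(m+2)$.

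## Appendix

**Proposition 2** *For $m\ge2$, we have $R_s(\mathbf{b})-R_s(\mathbf{a})\le1/2$, with equality exactly when $\mathbf{P}(\mathbf{a})=1/2$ and $\mathbf{P}(\mathbf{b})=0$. Equality requires several minimizers of $R_H$. The supremum is $1/2$, with or without the requirement that both minimizers be unique.*

*Proof* The regret equals $\mathbf{P}(\mathbf{a})-\mathbf{P}(\mathbf{b})$, which is zero if $\mathbf{a}=\mathbf{b}$. Otherwise choose $i$ with $a_i\neq b_i$. Then

$$
\mathbf{P}(\mathbf{a})-\mathbf{P}(\mathbf{b})\le\mathbf{P}(\mathbf{a})\le\mathbf{P}(Y_i\neq b_i)\le\frac12,
$$

which gives the bound and the condition for equality. If $\mathbf{P}(\mathbf{a})=1/2$, then $\mathbf{P}(Y_j=a_j)\ge1/2$ for every $j$, so $\mathbf{a}$ is a second minimizer of $R_H$.

For tightness, let $0\le\delta<1/8$ and set

$$
\mathbf{P}(1,0,\ldots,0)=\tfrac12-\delta,\qquad
\mathbf{P}(0,1,\ldots,1)=\tfrac12-2\delta,\qquad
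\mathbf{P}(0,\ldots,0)=3\delta.
$$

Then $\mathbf{a}=(1,0,\ldots,0)$ minimizes $R_s$ and $\mathbf{b}=(0,\ldots,0)$ minimizes $R_H$, and both minimizers are unique if $\delta>0$. The regret is $1/2-4\delta$, which tends to $1/2$ as $\delta\to0$ and equals it at $\delta=0$. □

**Proposition 3** *For $m>3$, we have $R_H(\mathbf{a})-R_H(\mathbf{b})\le(m-2)/(m+2)$, with equality exactly when $\mathbf{P}=\mathbf{U}_{\mathbf{a}}$. Equality requires several minimizers of $R_s$. The supremum is $(m-2)/(m+2)$, with or without the requirement that both minimizers be unique.*

*Proof* We begin with tightness. Fix $\mathbf{a}\in\mathcal{Y}$ and $0\le\delta<1/4$. Let $\mathbf{Y}$ equal $\mathbf{a}$ with probability $\delta$, and draw it from $\mathbf{U}_{\mathbf{a}}$ otherwise. Then $\mathbf{a}$ is a joint mode, and the only one if $\delta>0$. Exactly two vectors in the support agree with $\mathbf{a}$ in position $i$, so

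$$
q:=\mathbf{P}(Y_i=a_i)=\delta+\frac{2(1-\delta)}{m+2}=\frac{2+m\delta}{m+2}<\frac12 .
$$

Hence $\bar{\mathbf{a}}$ is the unique minimizer of $R_H$, and the regret is

$$
(1-q)-q=\frac{m-2-2m\delta}{m+2}.
$$

This tends to $(m-2)/(m+2)$ as $\delta\to0$ and equals it at $\delta=0$, where $\mathbf{P}=\mathbf{U}_{\mathbf{a}}$.

The upper bound is Corollary 1. Suppose that it is attained. Both inequalities in (3) are then equalities, so $R_H(\mathbf{b})=R_H(\bar{\mathbf{a}})$ and $2R_H(\mathbf{a})=mR_H(\bar{\mathbf{a}})$. Apply the proof of Proposition 1 with $\bar{\mathbf{a}}$ in place of $\mathbf{b}$. The left side of (2) is zero and its right side is at most zero, so (2) is an equality. This forces $\mathbf{P}(\mathbf{y})=\mathbf{P}(\mathbf{a})$ wherever $e(\mathbf{y})>0$, and $\mathbf{P}(\mathbf{y})=0$ wherever $e(\mathbf{y})<0$ and $\mathbf{y}\neq\mathbf{a}$. Here

$$
e(\mathbf{y})=2m-(m+2)\,d(\mathbf{y},\bar{\mathbf{a}})
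$$

is positive at $\bar{\mathbf{a}}$ and its neighbors, and negative elsewhere. Therefore $\mathbf{P}=\mathbf{U}_{\mathbf{a}}$, which has $m+2$ joint modes. □
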